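# Exact Conditions on Nonincreasing Step Sizes for Distributed Optimization with Nonidentical Constraints and Communication Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which positive nonincreasing step sizes make the subgradient projection algorithm of Lin, Ren and Song converge to a common minimizer, for every choice of subgradients. Each agent has its own convex objective and its own compact convex constraint set. The sets intersect regularly, as they do when they share an interior point. The directed graphs are jointly strongly connected over intervals of bounded length, and their weight matrices have nonzero entries bounded below and a common positive left eigenvector. The delays are bounded. First, we show that convergence holds for all such problems in all finite dimensions if and only if $\sum_k\alpha_k=\infty$ and $\sum_k(k+1)^{p-1}\alpha_k^{2p}<\infty$ for every $p>1$. This is strictly weaker than square summability. Second, for semialgebraic and, more generally, globally subanalytic problems, the exact condition is $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^p<\infty$ for every $p>2$. Thus $\alpha_k=1/\sqrt{k+1}$ gives convergence throughout the second class, while it can fail for a convex problem in dimension five.

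**Key words:** Distributed optimization, Multi-agent systems, Step sizes, Switching topologies, Communication delays.

## 1 Introduction

In many estimation, learning and resource allocation tasks, a group of agents must agree on one decision that minimizes the sum of their private costs and satisfies all their private constraints. The distributed subgradient method of [2] and its projected version [3] are the basic algorithms for this purpose. Lin, Ren and Song [1] proved that the projected method converges to a common minimizer with nonidentical constraints, switching directed graphs and bounded delays. They assume compact constraint sets with a common interior point, and step sizes satisfying $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Later work replaced the interior point by a regularity condition [4] and treated unbalanced graphs [4,5], still with square summable steps. Constant steps that do not depend on the delays are analyzed in [6], but they lead only to an approximate minimizer.

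Square summability enters through the classical quasi-Fejér argument (see [8]). One iteration can increase the squared distance to a minimizer by $O(\alpha_k^2)$, and these increases must have a finite sum. Steps that are only vanishing and nonsummable are studied in [7,9]. When the minimizer is not unique, however, approaching the optimal set is weaker than converging, because the agents may drift along that set forever. The preprint [7] asserts convergence to a single point for all such steps. We show that this assertion is false, and that square summability is not necessary either.

In this paper, we find the exact condition for nonincreasing steps. There are two contributions. First, for general convex problems we replace square summability in Theorems 1–3 of [1] by a strictly weaker condition, which is necessary and sufficient on every admissible network and for every delay bound (Theorem 1). Second, we find the necessary and sufficient condition for problems with semialgebraic or real analytic data (Theorem 2). It admits the standard steps $1/\sqrt{k+1}$. Both theorems keep the compactness and connectivity assumptions of [1].

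Our method groups the iterations by the dyadic size of the step. If the squared distance to a minimizer grows within one group by a fraction $\varepsilon$ of the classical bound, we extract a pattern of finitely many points and subgradients that records this growth. A matrix inequality then shows that such patterns exist at only polynomially many (in $1/\varepsilon$) well-separated scales. Counting exceptional scales is the principle of quantitative differentiation [10]. We also borrow bases of maximal volume [11], exact penalization by distance functions (see [12]), and the linear convergence argument for projected consensus [3,13].

**Notations.** $\mathcal I=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $P_Y$ and $\operatorname{dist}(\cdot,Y)$ are the projection onto and the distance to a closed convex set $Y$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem, the network and a chosen minimizer, but not on the indices $k,\ell$ or on the tolerance $\varepsilon$.

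## 2 Preliminaries

A nonnegative matrix $\mathcal A=[a^i_j]$ is stochastic if $\mathcal A\mathbf 1=\mathbf 1$. Its directed graph has the edge $(j,i)$ when $a^i_j>0$. A graph is strongly connected if every node can be reached from every other node along a directed path.

We use the following facts from convex analysis [14]. Projections are nonexpansive, and $\chi-P_Y(\chi)$ is normal to $Y$ at $P_Y(\chi)$. A normal vector of length at most $\Lambda$ at a point of $Y$ is a subgradient of $\Lambda\operatorname{dist}(\cdot,Y)$ there. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials. The conjugate $F^*(g)=\sup_x[\langle g,x\rangle-F(x)]$ satisfies Fenchel's inequality $\langle g,x\rangle\le F(x)+F^*(g)$, with equality when $g\in\partial F(x)$.

**Lemma 1** (Carathéodory, [14]). A nonnegative combination of finitely many vectors in $\mathbb R^N$ is a nonnegative combination of at most $N$ of them.

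We call a set *tame* if it is globally subanalytic, and a function tame if its graph is. Semialgebraic sets are tame, and so are restrictions of real analytic functions to compact tame sets.

**Lemma 2** [15]. (a) A set defined from tame sets by a first-order formula is tame. (b) If $u:(0,\varepsilon_0]\to(0,\infty)$ is tame, then there is $P\ge1$ such that $u(\varepsilon)\ge\varepsilon^P$ for all sufficiently small $\varepsilon$.

## 3 Problem Statement

There are $n\ge2$ agents. Agent $i$ knows a convex function $f_i:\mathbb R^m\to\mathbb R$ and a convex set $X_i\subset\mathbb R^m$. Given positive numbers $q_1,\dots,q_n$ with sum one, the problem is

$$\text{minimize } f(x)=\sum_{i=1}^nq_if_i(x)\quad\text{subject to } x\in X=\bigcap_{i=1}^nX_i. \tag{1}$$

We write $X^*$ for its solution set and $Y$ for the convex hull of $\bigcup_iX_i$.

**Assumption 1.** Each $X_i$ is compact, $X\neq\emptyset$, and there is $\kappa>0$ such that $\operatorname{dist}(x,X)\le\kappa\max_i\operatorname{dist}(x,X_i)$ for all $x$.

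The inequality holds if the compact sets contain a common ball, as assumed in [1]. Indeed, let the ball have center $\chi$ and radius $r$, and let $e=\max_i\operatorname{dist}(x,X_i)>0$. As in [3], the point $(rx+e\chi)/(r+e)$ lies in each $X_i$, being a convex combination of $P_{X_i}(x)$ and $\chi+r(x-P_{X_i}(x))/e$. Its distance from $x$ is at most $e\operatorname{diam}(Y)/r$.

The network is a sequence of nonnegative matrices $\mathcal A(k)=[a^i_j(k)]$.

**Assumption 2.** There are $\sigma,\eta\in(0,1)$ such that $a^i_i(k)\ge\sigma$, and $a^i_j(k)\ge\eta$ whenever $a^i_j(k)>0$.

**Assumption 3.** $\mathcal A(k)\mathbf 1=\mathbf 1$ and $q^T\mathcal A(k)=q^T$ for all $k$.

Doubly stochastic matrices correspond to $q=\mathbf 1/n$. For a fixed strongly connected graph, $q$ is the left Perron vector.

**Assumption 4.** There is an integer $M$ such that the union of the graphs of any $M$ consecutive matrices is strongly connected.

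**Assumption 5.** The step sizes satisfy $1\ge\alpha_0\ge\alpha_1\ge\dots$ and $\alpha_k>0$.

The bound $\alpha_0\le1$ is a normalization, since a constant factor can be moved into the $f_i$. When $\alpha_k\to0$, define for $\ell\ge0$

$$h_\ell=2^{-\ell},\qquad I_\ell=\{k:h_\ell/2<\alpha_k\le h_\ell\},\qquad S_\ell=h_\ell^2|I_\ell|.$$

The *blocks* $I_\ell$ are consecutive finite intervals of integers, possibly empty.

**Lemma 3.** Let Assumption 5 hold, $\alpha_k\to0$ and $p\ge1$. Then $\sum_k(k+1)^{p-1}\alpha_k^{2p}<\infty$ if and only if $\sum_\ell S_\ell^p<\infty$.

**Proof:** Put $N_\ell=|I_0|+\dots+|I_\ell|$ and $N_{-1}=0$. Since $(k+1)^{p-1}\le(k+1)^p-k^p\le p(k+1)^{p-1}$, the first series is comparable to

$$\sum_\ell4^{-p\ell}(N_\ell^p-N_{\ell-1}^p)=(1-4^{-p})\sum_\ell(4^{-\ell}N_\ell)^p.$$

The sequence $4^{-\ell}N_\ell=\sum_{r\le\ell}4^{-(\ell-r)}S_r$ dominates $S_\ell$, and it is the convolution of $(S_\ell)$ with a summable sequence. Hence it is $p$-summable exactly when $(S_\ell)$ is. ∎

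## 4 Convex problems with nonidentical constraints and communication delays

Fix an integer $\rho\ge0$, the bound on the delays. The algorithm of [1] is

$$\begin{aligned}v^i(k)&=\sigma x^i(k)-\sigma x^i(k-\rho)+\sum_{j=1}^na^i_j(k)x^j(k-\rho),\\ x^i(k+1)&=P_{X_i}[v^i(k)-\alpha_kd_i(k)],\qquad d_i(k)\in\partial f_i(v^i(k)),\end{aligned}\tag{2}$$

with $x^i(k)=x^i(0)\in X_i$ for $k\le0$. For $\rho=0$ it is the algorithm of [3]. A *run* is a trajectory obtained from any initial states and any choice of subgradients. It *converges to a common minimizer* if there is $z^*\in X^*$ with $x^i(k)\to z^*$ for all $i$.

Define

$$N=\tfrac12m(m+3)+3,\qquad Q=3(N+2mN+2m^2),\qquad p_m=1+\tfrac1{2Q}.$$

**Theorem 1.** Fix $\rho\ge0$, a network satisfying Assumptions 2–4, and step sizes satisfying Assumption 5. The following are equivalent.

(a) For every $m$ and every problem (1) satisfying Assumption 1, every run of (2) converges to a common minimizer.

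(b) $\sum_k\alpha_k=\infty$, and for every $p>1$,

$$\sum_{k=0}^\infty(k+1)^{p-1}\alpha_k^{2p}<\infty. \tag{3}$$

In a given dimension $m$, it suffices that $\sum_k\alpha_k=\infty$ and that (3) hold for $p=p_m$. If $\alpha_k\to0$ and (3) fails for some $p>1$, then in every dimension $m\ge2+2p/(p-1)$ there is a problem with a nonconvergent run in which all $X_i$ are the same full-dimensional box.

**Remark 1.** Square summability is (3) with $p=1$, which implies (3) for all $p>1$ by Lemma 3. The converse is false, as $\alpha_k=((k+3)\log(k+3))^{-1/2}$ shows. Thus, for nonincreasing steps, Theorem 1 strictly extends Theorems 1–3 of [1]. All our counterexamples have a common interior point, so (b) is also necessary under the constraint assumptions of [1].

**Remark 2.** For $\rho=0$, the last assertion contradicts Theorem 2 of [7]. Our counterexamples do approach the optimal set, and what fails is convergence to one of its points. They use the freedom, allowed in [1,7], to select any subgradient at a point of nondifferentiability.

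### 4.1 Some auxiliary lemmas

Lemmas 4 and 5 reduce the network to one recursion. Lemma 6 turns growth of the distance to a minimizer into a finite pattern, and Lemmas 7 and 8 bound the number of such patterns. Lemma 9 is used for the counterexamples.

Assumptions 1–5 are in force, and we fix a run. All $x^i(k)$ and $v^i(k)$ lie in the compact set $Y$. Let $L>0$ bound the subgradients of all $f_i$ on $Y$. Put $Z=1+(1-\sigma)\rho$ and

$$x_k=\frac1Z\sum_iq_i\Big[x^i(k)+(1-\sigma)\sum_{r=1}^\rho x^i(k-r)\Big]\in Y.$$

**Lemma 4.** We have

$$x_{k+1}=x_k+\frac1Z\sum_iq_i\big(x^i(k+1)-v^i(k)\big), \tag{4}$$

and there is $\mu\in(0,1)$ such that, for all $i$ and $k$,

$$\|v^i(k)-x_k\|+\|x^i(k+1)-x_k\|\le C\Big(\mu^k+\sum_{r=0}^k\mu^{k-r}\alpha_r\Big). \tag{5}$$

**Proof:** The matrix $[\tilde a^i_j(k)]=\mathcal A(k)-\sigma I$ is nonnegative, has row sums $1-\sigma$, and satisfies $\sum_iq_i\tilde a^i_j(k)=(1-\sigma)q_j$. Since $v^i(k)=\sigma x^i(k)+\sum_j\tilde a^i_j(k)x^j(k-\rho)$, identity (4) follows.

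For $z\in X$ define

$$E_z(k)=\sum_iq_i\Big[\|x^i(k)-z\|^2+(1-\sigma)\sum_{r=1}^\rho\|x^i(k-r)-z\|^2\Big].$$

Let $\delta(k)=\min_{z\in X}E_z(k)^{1/2}$ and $D(k)=\sum_{i,j}\tilde a^i_j(k)\|x^j(k-\rho)-x^i(k)\|^2$. The variance identity for a convex combination gives

$$\sum_iq_i\|v^i(k)-z\|^2\le\sum_iq_i\big[\sigma\|x^i(k)-z\|^2+(1-\sigma)\|x^i(k-\rho)-z\|^2\big]-c_1D(k),$$

where $c_1=\sigma\min_iq_i$. Also $\|x^i(k+1)-z\|\le\|v^i(k)-z\|+L\alpha_k$. By Minkowski's inequality, $E_z(k+1)^{1/2}\le(E_z(k)-c_1D(k))^{1/2}+L\alpha_k$. Hence

$$\delta(k+1)\le\big(\delta(k)^2-c_1D(k)\big)^{1/2}+L\alpha_k. \tag{6}$$

Let $T=\rho+M$. Let $D$ and $\Gamma$ be the sums of $D(k)$ and $\alpha_k$ over a window $k_0\le k<k_0+T$. By (6), $\delta(k)\le\delta(k_0)+L\Gamma$ in the window. Squaring (6) and summing gives

$$\delta(k_0+T)^2\le(\delta(k_0)+2L\Gamma)^2-c_1D. \tag{7}$$

Because $x^i(k)\in X_i$,

$$\|x^i(k+1)-x^i(k)\|\le\|v^i(k)-x^i(k)\|+L\alpha_k\le\sqrt D+L\alpha_k.$$

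If $i\ne j$ and $a^i_j(k)>0$ for some $k\in[k_0+\rho,k_0+T)$, then $\|x^j(k-\rho)-x^i(k)\|\le\sqrt{D/\eta}$. By Assumption 4, all states with times in $[k_0,k_0+T]$ are therefore within $C(\sqrt D+\Gamma)$ of one another. Assumption 1 now gives $\delta(k_0+T)^2\le C(D+\Gamma^2)$.

Using this lower bound for $D$ in (7), we get $\delta(k_0+T)\le\mu_0\delta(k_0)+C\Gamma$ with a constant $\mu_0\in(0,1)$. Together with (6), this yields $\delta(k)\le C(\mu^k+\sum_{r<k}\mu^{k-r}\alpha_r)$ for $\mu=\mu_0^{1/T}$. Finally, $x_k$, $v^i(k)$ and $x^i(k+1)$ lie within $C\delta(k)+L\alpha_k$ of a point $z$ attaining $\delta(k)$. This proves (5). ∎

From here until the end of Lemma 8, suppose that $\alpha_k\to0$. Write $\tilde x_k=(x_k+x_{k+1})/2$.

**Lemma 5.** There are Lipschitz convex functions $\Phi_1,\dots,\Phi_{2n}$ on $\mathbb R^m$ with $\arg\min\sum_j\Phi_j=X^*$, and terminal segments $I'_\ell\subset I_\ell$, with the following properties.

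(a) The sum of $\alpha_k+\|x_{k+1}-x_k\|$ over $k\notin\bigcup_\ell I'_\ell$ is finite.

(b) For $k\in I'_\ell$,

$$x_{k+1}=x_k-\alpha_k\sum_{j=1}^{2n}g_{j,k},\qquad g_{j,k}\in\partial\Phi_j(\tilde x_k+y_{j,k}),\qquad\|y_{j,k}\|\le Ch_\ell.$$

(c) If the sets $X_i$ and the restrictions $f_i|_Y$ are tame, so are the $\Phi_j$.

**Proof:** For $k\in I_\ell$, the right side of (5) is at most $C(h_\ell+\zeta_k)$, where

$$\zeta_k=\mu^k+\sum_{r<\min I_\ell}\mu^{k-r}\alpha_r\le C\mu^{k-\min I_\ell}.$$

The indices $r$ in one block $I_{\ell'}$ contribute at most $Ch_{\ell'}$ to $\sum_k\zeta_k$, so this sum is finite. Obtain $I'_\ell$ by deleting the first $\lceil\ell/\log_2(1/\mu)\rceil$ indices of $I_\ell$, or all of them if there are fewer. Then (a) follows from (4), (5) and $\sum_\ell(\ell+1)h_\ell<\infty$. On $I'_\ell$, the right side of (5) is at most $Ch_\ell$.

For $k\in I'_\ell$, the vector $n_i(k)=(v^i(k)-x^i(k+1))/\alpha_k-d_i(k)$ is normal to $X_i$ at $x^i(k+1)$. Its length is at most a constant $\Lambda$, because $\alpha_k>h_\ell/2$. Enlarge $\Lambda$ so that $\Lambda\min_iq_i>\kappa L$.

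The function $\hat f_i(x)=\min_{w\in Y}[f_i(w)+L\|x-w\|]$ is convex and $L$-Lipschitz, and it equals $f_i$ on $Y$. Every subgradient of $f_i$ at a point of $Y$ is also a subgradient of $\hat f_i$ there. Put

$$\Phi_i=\frac{q_i}Z\hat f_i,\qquad\Phi_{n+i}=\frac{q_i\Lambda}Z\operatorname{dist}(\cdot,X_i).$$

Then (b) follows from (4) and (5), with $g_{i,k}=q_id_i(k)/Z$ and $g_{n+i,k}=q_in_i(k)/Z$. Moreover,

$$Z\sum_j\Phi_j(x)\ge f(P_X(x))+\big(\Lambda\min_iq_i/\kappa-L\big)\operatorname{dist}(x,X),$$

with equality on $X$. Hence the set of minimizers is $X^*$. Part (c) follows from Lemma 2(a). ∎

Fix $z\in X^*$ and translate so that $z=0$. Choose $\pi_j\in\partial\Phi_j(0)$ with $\sum_j\pi_j=0$, and put

$$F_j(x)=\Phi_j(x)-\Phi_j(0)-\langle\pi_j,x\rangle,\qquad F=\sum_jF_j.$$

Then $0\le F_j\le F$ and $F_j^*\ge0$, and the zero set of $F$ is $X^*$. Replacing $g_{j,k}$ by $g_{j,k}-\pi_j$, we may use Lemma 5(b) with $F_j$ in place of $\Phi_j$.

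Let $L_1$ be a common Lipschitz constant of the $F_j$. Fix $C_0\ge1$ such that $2nL_1\|x_{k+1}-x_k\|\le C_0h_\ell$ and $2nL_1\|y_{j,k}\|\le C_0h_\ell$ for $k\in I'_\ell$. For such $k$, the equality case of Fenchel's inequality gives

$$\begin{aligned}\|x_{k+1}\|^2-\|x_k\|^2&=-2\alpha_k\sum_j\langle g_{j,k},\tilde x_k\rangle\\&=2\alpha_k\sum_j\big[\langle g_{j,k},y_{j,k}\rangle-F_j(\tilde x_k+y_{j,k})-F_j^*(g_{j,k})\big]\\&\le2\alpha_k\Big[3C_0h_\ell-F(x_k)-\sum_jF_j^*(g_{j,k})\Big].\end{aligned}\tag{8}$$

Adding $2\alpha_k\sum_j\langle g_{j,k},u\rangle$ and applying Fenchel's inequality, we obtain for every $u\in\mathbb R^m$

$$\|x_{k+1}-u\|^2-\|x_k-u\|^2\le2\alpha_k[3C_0h_\ell+F(u)]. \tag{9}$$

Let $\Delta_\ell\ge0$ be the largest value of $\|x_{k''}\|^2-\|x_{k'}\|^2$ over $k'\le k''$ with $\{k',\dots,k''-1\}\subset I'_\ell$. By (8),

$$\Delta_\ell\le6C_0S_\ell. \tag{10}$$

This is the classical estimate. We will show that it is rarely attained, even up to a small factor.

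**Definition 1.** Let $K\ge1$ be a constant and let $\varepsilon,h\in(0,1]$. An $(\varepsilon,h)$-*pattern* consists of a point $c\in\mathbb R^m$ and $N$ tuples $(j_b,w_b,g_b,\xi_b,y_b)$, where $j_b\in\{1,\dots,2n\}$, $w_b\ge0$ and $g_b,\xi_b,y_b\in\mathbb R^m$. With $\bar g=\sum_bw_bg_b$, it is required that:

- **(P1)** $\sum_bw_b=2n$, $\|g_b\|\le K$ and $\|y_b\|\le Kh$.
- **(P2)** Every $u\in\{c,\xi_1,\dots,\xi_N\}$ satisfies $\|u\|\le K$, $F(u)\le Kh/\varepsilon$ and $\langle\bar g,u\rangle\ge-Kh/\varepsilon$.
- **(P3)** All $F^*_{j_b}(g_b)$ are finite, and $\sum_bw_bF^*_{j_b}(g_b)\le Kh$.
- **(P4)** The matrix $\sum_bw_bg_b(\xi_b-c)^T$ is skew-symmetric.
- **(P5)** $\sum_bw_b[\langle g_b,y_b\rangle-F_{j_b}(\xi_b+y_b)]\ge\varepsilon h/4$.

**Lemma 6.** The constant $K$ can be fixed so that the following holds. If $0<\varepsilon\le1$ and $\Delta_\ell\ge\varepsilon S_\ell>0$, then there is an $(\varepsilon,h_\ell)$-pattern with $\|\bar g\|\le Kh_\ell/(\varepsilon S_\ell)$.

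**Proof:** Write $h=h_\ell$, $S=S_\ell$ and $R=120C_0^2/\varepsilon$. Take an interval of indices attaining $\Delta_\ell$. Call an index $k$ in it *low* if $F(x_k)\le Rh$. By (8), only steps from low indices can increase $\|x_k\|$, so low indices exist. List them as $k_1<\dots<k_J$, and put

$$k_{J+1}=k_J+1,\qquad x'=x_{k_1},\qquad x''=x_{k_{J+1}},\qquad c=\tfrac12(x'+x'').$$

All sums over $k$ below run over $[k_1,k_{J+1})$, and $\Gamma=\sum_k\alpha_k$. Then $h\Gamma\le S$, and (8) gives

$$\varepsilon S\le\|x''\|^2-\|x'\|^2\le6C_0h\Gamma,\qquad\sum_k\alpha_k\Big[F(x_k)+\sum_jF_j^*(g_{j,k})\Big]\le3C_0h\Gamma. \tag{11}$$

For $k\in[k_r,k_{r+1})$ let $\xi_k=(x_{k_r}+x_{k_{r+1}})/2$. We first verify (P1)–(P5) for the whole family of tuples $(j,\alpha_k/\Gamma,g_{j,k},\xi_k,y_{j,k})$.

Property (P1) is clear, and (P3) follows from (11). We have $\bar g=(x'-x'')/\Gamma$, so (11) also gives $\|\bar g\|\le Ch/(\varepsilon S)$.

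For (P4), the sum of $\alpha_k\sum_jg_{j,k}$ over $[k_r,k_{r+1})$ equals $x_{k_r}-x_{k_{r+1}}$. Hence the matrix in (P4) plus its transpose telescopes to

$$\Gamma^{-1}\big[(x'-c)(x'-c)^T-(x''-c)(x''-c)^T\big]=0.$$

For (P2), let $H$ be the convex hull of $x_{k_1},\dots,x_{k_{J+1}}$. It contains $c$ and all $\xi_k$, and $F\le(R+C_0)h\le2Rh$ on $H$. Summing (9) from $k_r$ onward with $u=x_{k_r}$ shows that $\operatorname{diam}(H)^2\le6Rh\Gamma$. Thus, for $u\in H$,

$$\langle\bar g,u\rangle=\frac{\langle x'-x'',u-c\rangle}\Gamma-\frac{\|x''\|^2-\|x'\|^2}{2\Gamma}\ge-6Rh-3C_0h.$$

Since $H\subset Y$ is bounded, (P2) follows.

For (P5), note that $\xi_k=\tilde x_k$ when $k_{r+1}=k_r+1$. On each longer interval $[k_r,k_{r+1})$, all indices except the first are not low. Hence $F(x_k)\ge(R-C_0)h\ge Rh/2$ throughout such an interval. By (11), the sum of $\alpha_k$ over all longer intervals is at most $6C_0\Gamma/R$. For $k$ in one of them,

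$$\sum_jF_j(\xi_k+y_{j,k})\le(R+2C_0)h\le\sum_jF_j(\tilde x_k+y_{j,k})+5C_0h.$$

By the second line of (8), by (11) and by $F_j^*\ge0$, the left side of (P5) is therefore at least

$$\frac{\varepsilon S}{2\Gamma}-\frac{30C_0^2h}R\ge\frac{\varepsilon h}4.$$

Finally, the weights enter these properties through $N$ linear quantities: the total weight, the $m$ entries of $\bar g$, the $m(m+1)/2$ entries of the symmetric part in (P4), and the two sums in (P3) and (P5). Lemma 1 preserves all of them with at most $N$ tuples. We repeat a tuple with weight zero if fewer are needed. ∎

**Lemma 7.** Let $G_r,\Xi_r\in\mathbb R^{m\times N}$ for $1\le r\le J$. Suppose that each $G_r\Xi_r^T$ is skew-symmetric, and that the entries of $G_{r'}^T\Xi_r$ have absolute value at most $B$ whenever $r'\ge r$. Then there are labels $\omega_r\in[-1,1]^{m(N+2m)}$ such that

$$|\operatorname{tr}(G_{r'}^T\Xi_r)|\le C_mB\,\|\omega_{r'}-\omega_r\|\qquad(r'>r),$$

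where $C_m$ depends only on $m$.

**Proof:** Among the columns of $G_r,\dots,G_J$, choose a basis of their span with maximal volume. Pad it with zero columns to an $m\times m$ matrix $H_r$. By Cramer's rule, every column of $G_r,\dots,G_J$ is a combination of the columns of $H_r$ with coefficients in $[-1,1]$.

Put $\hat G_r=[G_r,H_r]$ and $\hat\Xi_r=[\Xi_r,0]$, both of size $m\times(N+m)$. For $r'\ge r$, every nonzero column of $\hat G_{r'}$ is a column of one of $G_r,\dots,G_J$. Hence

$$\hat G_{r'}=\hat G_rT\ \text{ for some }T\text{ with }\|T\|\le N+m,\qquad\|\hat G_{r'}^T\hat\Xi_r\|\le B':=(N+m)B. \tag{12}$$

Take a singular value decomposition $\hat G_r=\sum_{i=1}^m\lambda_ie_i\phi_i^T$ with $\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $\omega_r$ list the coordinates of the unit vectors $e_i$ and $\phi_i$.

Fix $r'>r$. Mark the quantities belonging to $r'$ by a prime, and omit the index $r$. By (12), $\lambda_i'\le(N+m)\lambda_i$ and

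$$\|\lambda_i'e_i'^T\hat\Xi\|=\|\phi_i'^T\hat G'^T\hat\Xi\|\le B'.$$

The matrix $\hat\Xi\hat G^T$ is skew-symmetric, so its norm equals its spectral radius. Its nonzero eigenvalues are those of $\hat G^T\hat\Xi$, so its norm is at most $B'$. Applying it to $e_i$ gives

$$\lambda_i\|\hat\Xi\phi_i\|\le B',\qquad\lambda_ie_i^T\hat\Xi\phi_i=0.$$

In particular $\lambda'_ie_i^T\hat\Xi\phi_i=0$, since $\lambda_i=0$ forces $\lambda_i'=0$. Therefore

$$\operatorname{tr}(G'^T\Xi)=\sum_i\lambda_i'e_i'^T\hat\Xi\phi_i'=\sum_i\lambda_i'e_i'^T\hat\Xi(\phi_i'-\phi_i)+\sum_i\lambda_i'(e_i'-e_i)^T\hat\Xi\phi_i.$$

The absolute value of the right side is at most $m(N+m+1)B'\|\omega'-\omega\|$. ∎

**Lemma 8.** There is $\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and suppose that for $r=1,\dots,J$ there is an $(\varepsilon,h^{(r)})$-pattern, with vector $\bar g^{(r)}$, such that

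$$h^{(r')}\le\varepsilon^2h^{(r)},\qquad\|\bar g^{(r')}\|\le\varepsilon^2h^{(r)}\qquad(r'>r). \tag{13}$$

Then $J\le C\varepsilon^{-Q}$.

**Proof:** For pattern $r$, let $G_r$ have columns $w_bg_b$ and let $\Xi_r$ have columns $(\xi_b-c)/h^{(r)}$. Take $r'\ge r$, use primes as before, and write $h=h^{(r)}$. For $u\in\{c,\xi_1,\dots,\xi_N\}$, Fenchel's inequality and (P1)–(P3) give

$$w_b'\langle g_b',u\rangle\le w_b'F(u)+w_b'F^*_{j_b'}(g_b')\le Ch/\varepsilon.$$

The sum of these $N$ numbers is $\langle\bar g',u\rangle\ge-Kh/\varepsilon$, by (P2) if $r'=r$ and by (13) otherwise. So each of them is at most $Ch/\varepsilon$ in absolute value. Thus Lemma 7 applies with $B=C/\varepsilon$.

Attach to pattern $r$ its indices $(j_b)$, its weights $(w_b)$, the matrix $G_r$ and the label $\omega_r$. Apart from the indices, these are $N+mN+m(N+2m)=Q/3$ bounded real numbers. If $J>C\varepsilon^{-Q}$ with $C$ large, then two patterns $r<r'$ have the same indices, and their numbers differ by at most $\varepsilon^3$. In particular, $|\operatorname{tr}(G_{r'}^T\Xi_r)|\le C\varepsilon^2$.

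We have $\|y_b\|\le Kh$ and $0\le F_{j_b}(\xi_b+y_b)\le Ch/\varepsilon$. So we may replace $w_b$ and $w_bg_b$ in (P5) by their primed versions at a cost of $C\varepsilon^2h$. Fenchel's inequality then gives

$$\begin{aligned}\frac{\varepsilon h}4&\le\sum_bw_b'\big[\langle g_b',y_b\rangle-F_{j_b}(\xi_b+y_b)\big]+C\varepsilon^2h\\&\le\sum_bw_b'\big[F^*_{j_b}(g_b')-\langle g_b',\xi_b\rangle\big]+C\varepsilon^2h\\&\le Kh^{(r')}-\langle\bar g',c\rangle-h\operatorname{tr}(G_{r'}^T\Xi_r)+C\varepsilon^2h\le C\varepsilon^2h.\end{aligned}$$

This is impossible for small $\varepsilon$. ∎

We now prepare the counterexamples. All agents have the same objective $f$ and the same set $[-1,1]\times[0,1]^d$. They start at the origin and select the same subgradients. They then share one state $x(k)=(s(k),t(k))\in\mathbb R\times\mathbb R^d$, and $v(k)=\sigma x(k)+(1-\sigma)x(k-\rho)$ on every network.

Let $\sigma_0=\min\{\sigma,1-\sigma\}$. Fix a block $I_\ell$, a unit vector $u\in[0,1]^d$ and a sign $\varsigma$. Suppose that for $|s|\le1$:

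- **(i)** $(0,-\gamma u)\in\partial f(s,0)$ for all $\gamma\in[0,1]$;
- **(ii)** for each $\tau\in[\sigma_0h_\ell/2,h_\ell/2]$, there is a subgradient $(-\varsigma\beta,\gamma u)\in\partial f(s,\tau u)$ with $\beta>0$ and $\gamma\ge1$.

A *cycle* occupies $\rho+2$ consecutive indices $k,\dots,k+\rho+1$ of $I_\ell$ and begins with $t(k-\rho)=\dots=t(k)=0$. At time $k$ we use (i) with $\gamma=h_\ell/(2\alpha_k)$, which gives $t(k+1)=h_\ell u/2$. At the other times we use (ii) if the $t$-component of $v$ is nonzero, and the zero subgradient otherwise.

Steps in $I_\ell$ exceed $h_\ell/2$, so each use of (ii) overshoots and the projection resets $t$ to zero. Hence (ii) is used exactly at the times $k+1$ and $k+\rho+1$, with $\tau=\sigma h_\ell/2$ and $\tau=(1-\sigma)h_\ell/2$. If $\rho=0$, it is used once, with $\tau=h_\ell/2$. Afterwards the last $\rho+1$ values of $t$ are again zero.

A block holds $\lfloor|I_\ell|/(\rho+2)\rfloor$ cycles. Outside cycles we select the zero subgradient. As long as the constraint $|s|\le1$ is respected,

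$$s(k+1)=\sigma s(k)+(1-\sigma)s(k-\rho)+\iota_k, \tag{14}$$

where the input is $\iota_k=\varsigma\alpha_k\beta$ when (ii) is used and $\iota_k=0$ otherwise.

**Lemma 9.** There is $c_0=c_0(\sigma,\rho)>0$ with the following property. Let (14) start from zero, and let time be divided into consecutive finite groups. Suppose that on each group the inputs have a common sign of our choice and $\sum|\iota_k|\le c_0$. Then the signs can be chosen successively so that $|s(k)|\le1$ for all $k$, and so that $s(k)$ does not converge if $\sum_k|\iota_k|=\infty$.

**Proof:** The vector $(s(k),\dots,s(k-\rho))$ evolves by a primitive stochastic matrix plus the input. The powers of this matrix converge geometrically to a matrix with equal rows. So the entries of the vector differ by at most a constant times $\sup_{r<k}|\iota_r|$. Choose $c_0\le1/4$ so that this is at most $1/2$.

The mean $\bar s(k)=Z^{-1}[s(k)+(1-\sigma)\sum_{r=1}^\rho s(k-r)]$ satisfies $\bar s(k+1)=\bar s(k)+\iota_k/Z$. Use the sign $+$ until a group ends with $\bar s>1/4$, then the sign $-$ until a group ends with $\bar s<-1/4$, and repeat. Then $|\bar s|\le1/2$ and $|s|\le1$. If $\sum_k|\iota_k|=\infty$, every phase ends, so neither $\bar s$ nor $s$ converges. ∎

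### 4.2 Proof of Theorem 1

The proof has three steps. We first show that summability of $\Delta_\ell$ implies convergence (Proposition 1). We then derive this summability from (3), using Lemmas 6 and 8. Finally, we construct the counterexamples using Lemma 9.

**Proposition 1.** Let Assumptions 1–5 hold, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. If $\sum_\ell\Delta_\ell<\infty$ for every choice of $z\in X^*$, then the run converges to a common minimizer.

**Proof:** By the hypothesis, Lemma 5(a) and the boundedness of $Y$,

$$\limsup_{k'\to\infty}\ \sup_{k''\ge k'}\big(\|x_{k''}-z\|^2-\|x_{k'}-z\|^2\big)\le0.$$

Hence $\|x_k-z\|$ converges for every $z\in X^*$.

By (8) and Lemma 5(a), the partial sums of $\sum_\ell\sum_{k\in I'_\ell}\alpha_k[F(x_k)-3C_0h_\ell]$ are bounded above. The steps appearing in this series have infinite sum and $h_\ell\to0$, so $\liminf_kF(x_k)=0$. Thus $(x_k)$ has a cluster point $z^*\in X^*$. Taking $z=z^*$ gives $x_k\to z^*$, and (5) gives $x^i(k)\to z^*$ for all $i$. ∎

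**Proof of Theorem 1:** *Sufficiency.* Suppose that $\sum_k\alpha_k=\infty$ and that (3) holds for $p=p_m$. Then $\alpha_k\to0$, and $\sum_\ell S_\ell^{p_m}<\infty$ by Lemma 3. Fix $z\in X^*$ and put

$$\mathcal L_i=\{\ell:2^{-i-1}<S_\ell\le2^{-i}\},\qquad\varepsilon_i=2^{-i/(2Q)}.$$

Since $S_\ell\to0$, all but finitely many nonempty blocks belong to a set $\mathcal L_i$ with $\varepsilon_i\le\varepsilon_0$. For such $i$, call $\ell\in\mathcal L_i$ *bad* if $\Delta_\ell\ge\varepsilon_iS_\ell$. The other $\ell\in\mathcal L_i$ satisfy $\Delta_\ell\le2S_\ell^{p_m}$, so their total contribution is finite.

By Lemma 6, each bad $\ell\in\mathcal L_i$ yields an $(\varepsilon_i,h_\ell)$-pattern with $\|\bar g\|\le K2^{i+1}h_\ell/\varepsilon_i$. Since $\varepsilon_i^3\ge2^{-i}$, any family of bad indices with gaps at least $2i+1+\log_2K$ satisfies (13). By Lemma 8, $\mathcal L_i$ has at most

$$C(i+1)\varepsilon_i^{-Q}=C(i+1)2^{i/2}$$

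bad indices. By (10), they contribute at most $C(i+1)2^{-i/2}$, which is summable over $i$. Hence $\sum_\ell\Delta_\ell<\infty$, and Proposition 1 applies.

*Necessity.* Two cases are elementary.

If $A=\sum_k\alpha_k<\infty$, take $f_i(x)=x$ and $X_i=[-A-1,1]$, and start at $0$. All states remain at least $-A$, while the minimizer is $-A-1$.

If $\alpha_k\downarrow a>0$, take $f_i(x)=|x|$ and $X_i=[0,1]$, and start at $0$. Every $\rho+2$ steps, select the subgradient $-a/\alpha_k$ at $0$, and otherwise select the zero subgradient there. As in a cycle, the state jumps to $a$ and returns to $0$. It does not converge.

It remains to treat the case where $\alpha_k\to0$ and $\sum_\ell S_\ell^p=\infty$ for some $p>1$. Let $p'=p/(p-1)$, $m\ge2+2p'$ and $d=m-1$. Below, $\ell$ ranges over the nonempty blocks. For a small constant $\theta\in(0,1)$, define

$$\hat S_\ell=\min\{S_\ell,1\},\qquad T_\ell=1+\sum_{r\le\ell}\hat S_r^p,\qquad\epsilon_\ell=\frac{\theta\hat S_\ell^p}{T_\ell S_\ell}.$$

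Then $\epsilon_\ell\le\theta$, $\epsilon_\ell S_\ell\le\theta$ and $T_\ell\to\infty$. The Abel–Dini theorem and comparison with $\int_1^\infty T^{-p'}dT$ give

$$\sum_\ell\epsilon_\ell S_\ell=\infty,\qquad\sum_\ell\epsilon_\ell^{(d-1)/2}\le\sum_\ell\epsilon_\ell^{p'}\le\theta^{p'}\sum_\ell\frac{\hat S_\ell^p}{T_\ell^{p'}}\le(p-1)\theta^{p'}. \tag{15}$$

Take the indices in order of decreasing $\epsilon_\ell$. Choose $w_\ell\in[0,d^{-1/2}]^{d-1}$ outside the balls of radius $\sqrt{2\epsilon_{\ell'}}$ around the points $w_{\ell'}$ already chosen. This is possible for small $\theta$, because by (15) the total volume of the balls is less than that of the cube. The unit vectors $u_\ell=(\sqrt{1-\|w_\ell\|^2},w_\ell)\in[0,1]^d$ then satisfy

$$0\le\langle u_\ell,u_{\ell'}\rangle\le1-\max\{\epsilon_\ell,\epsilon_{\ell'}\}\qquad(\ell\ne\ell'). \tag{16}$$

Put $\beta_\ell=\sigma_0\epsilon_\ell h_\ell/6$. With signs $\varsigma_\ell$ to be chosen, define

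$$\psi_\ell(s,t)=(1+\epsilon_\ell)\langle u_\ell,t\rangle-\beta_\ell(2+\varsigma_\ell s),\qquad f(s,t)=\sup_\ell\max\{0,-\langle u_\ell,t\rangle,\psi_\ell(s,t)\}.$$

The function $f$ is convex and Lipschitz. Let $|s|\le1$. Then $f(s,0)=0$, which gives (i) for every $u_\ell$. For $\tau\ge\sigma_0h_\ell/2$,

$$\psi_\ell(s,\tau u_\ell)\ge\tau+\epsilon_\ell\tau-3\beta_\ell\ge\tau,$$

while every other affine piece is at most $\tau$ at this point, by (16). So (ii) holds in block $\ell$ with $u=u_\ell$, $\varsigma=\varsigma_\ell$ and $\beta=\beta_\ell$.

Fill each block with cycles. The sum of $|\iota_k|$ over $I_\ell$ lies between

$$\frac{\sigma_0\epsilon_\ell}{12}\Big(\frac{S_\ell}{\rho+2}-h_\ell^2\Big)\qquad\text{and}\qquad\epsilon_\ell S_\ell\le\theta.$$

By (15), $\sum_k|\iota_k|=\infty$. The numbers $|\iota_k|$ depend neither on $s$ nor on the signs. We may therefore take $\theta\le c_0$ and fix all the signs by Lemma 9, with the blocks as groups, before defining $f$. The resulting run does not converge. ∎

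## 5 Tame problems with nonidentical constraints and communication delays

The last counterexample has a new affine piece at every scale, which tame data do not permit. We call problem (1) *tame* if the sets $X_i$ and the restrictions $f_i|_Y$ are tame. This covers polytopes, balls and compact sets defined by linear matrix inequalities, together with piecewise polynomial, Euclidean norm, logistic and exponential costs.

**Theorem 2.** Fix $\rho\ge0$, a network satisfying Assumptions 2–4, and step sizes satisfying Assumption 5. The following are equivalent.

(a) For every $m$ and every tame problem (1) satisfying Assumption 1, every run of (2) converges to a common minimizer.

(b) $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^p<\infty$ for every $p>2$.

If (b) fails, then (a) fails for a semialgebraic problem with $m\le3$ in which all $X_i$ are the same full-dimensional box.

**Proof:** *Sufficiency.* Condition (b) implies $\alpha_k\to0$. Fix $z\in X^*$. For $0<\varepsilon\le\varepsilon_0$, let $u(\varepsilon)$ be the infimum of those $h\in(0,1]$ for which there is an $(\varepsilon,h)$-pattern with $\|\bar g\|^2\le h$. Set $u(\varepsilon)=1$ if there is none.

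We have $u(\varepsilon)>0$. Otherwise we could choose arbitrarily many such patterns with $\sqrt{h^{(r+1)}}\le\varepsilon^2h^{(r)}$. They would satisfy (13), contrary to Lemma 8.

By Lemmas 5(c) and 2(a), the functions $F_j$, their conjugates and the conditions (P1)–(P5) are tame. Hence $u$ is tame. By Lemma 2(b), there is $P\ge1$ with $u(\varepsilon)\ge\varepsilon^P$ for small $\varepsilon$.

Put $\nu=1/(4P)$ and $\varepsilon=h_\ell^\nu$. For large $\ell$ we have $h_\ell<u(\varepsilon)$. If $\Delta_\ell\ge\varepsilon S_\ell>0$, the pattern of Lemma 6 must therefore satisfy

$$h_\ell^{1/2}<\|\bar g\|\le Kh_\ell^{1-\nu}/S_\ell,$$

which forces $S_\ell\le Kh_\ell^{1/4}$. By (10), in either case

$$\Delta_\ell\le h_\ell^\nu S_\ell+Ch_\ell^{1/4}$$

for large $\ell$. Since $\sum_\ell h_\ell^\nu S_\ell\le8\sum_k\alpha_k^{2+\nu}<\infty$, Proposition 1 applies.

*Necessity.* The two elementary examples in Section 4.2 are semialgebraic. So we may assume that $\alpha_k\to0$ and that $\sum_k\alpha_k^{2+\nu}=\infty$ for some rational $\nu\in(0,1]$.

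Take $d=2$ and $t=(t_+,t_-)$, with coordinate vectors $u_+$ and $u_-$. For $\varsigma=\pm1$ and $a\in[0,1]$, define

$$\psi_{\varsigma,a}(s,t)=\big(1+(1+\nu)a^\nu\big)t_\varsigma-\nu a^{1+\nu}(2+\varsigma s).$$

Let $f$ be the maximum of $0$, $-t_+$, $-t_-$ and all $\psi_{\varsigma,a}$. It is convex, Lipschitz and semialgebraic.

Let $|s|\le1$. Then $f(s,0)=0$, and (i) holds for $u_\pm$. At the point $(s,\tau u_\varsigma)$ with $0<\tau\le1$, the derivative of $\psi_{\varsigma,a}$ in $a$ has the sign of $\tau-a(2+\varsigma s)$. So its maximum over $a$ is attained at

$$a=\frac{\tau}{2+\varsigma s}\in[\tau/3,\tau].$$

This maximum is at least $\psi_{\varsigma,0}=\tau$, and the remaining pieces are nonpositive. Hence (ii) holds for $u=u_\varsigma$ and either sign, with $\beta=\nu a^{1+\nu}$.

The sum of $|\iota_k|$ over one cycle in $I_\ell$ thus lies between two positive constant multiples of $h_\ell^{2+\nu}$. Stay at the origin until this sum is at most $c_0$, and fill all later blocks with cycles. The total input is infinite, because

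$$\sum_\ell\Big\lfloor\frac{|I_\ell|}{\rho+2}\Big\rfloor h_\ell^{2+\nu}=\infty.$$

Lemma 9, with one cycle in each group, gives a run that does not converge. ∎

## 6 Examples

Consider $\alpha_k=(k+3)^{-\gamma}(\log(k+3))^{-\beta}$ with $0<\gamma<1$ and $\beta\ge0$. These steps satisfy Assumption 5 and are not summable. For $\gamma=1/2$, the series (3) behaves like $\sum_kk^{-1}(\log k)^{-2\beta p}$, which converges for every $p>1$ exactly when $\beta\ge1/2$. Table I lists the consequences under Assumptions 1–4.

**Table I: Is convergence to a common minimizer guaranteed?**

| Step sizes | Square summable, as required in [1] | All convex problems (Theorem 1) | All tame problems (Theorem 2) |
|---|---|---|---|
| $\gamma>1/2$ | yes | yes | yes |
| $\gamma=1/2$, $\beta>1/2$ | yes | yes | yes |
| $\gamma=1/2$, $\beta=1/2$ | no | yes | yes |
| $\gamma=1/2$, $0\le\beta<1/2$ | no | no | yes |
| $\gamma<1/2$ | no | no | no |

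For $\alpha_k=1/\sqrt{k+1}$, condition (3) fails with $p=3$. Theorem 1 therefore gives a nonconvergent run in $\mathbb R^5$, on every admissible network and for every $\rho$. By Theorem 2, no such example is tame.

## 7 Conclusions

We have characterized the positive nonincreasing step sizes for which the distributed subgradient projection algorithm always converges to a common minimizer. The setting is that of compact, regularly intersecting constraint sets, switching graphs satisfying Assumptions 2–4, and bounded delays. Besides nonsummability, the condition is (3) for every $p>1$ in the class of all convex problems, and $p$-summability for every $p>2$ in the class of tame problems. Neither condition depends on the network or on the delay bound.

Two questions remain open. We have not determined the best exponent $p_m$ in a fixed dimension, and we have not treated step sizes that are not monotone.
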